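# The Rate–Confidence Trade-off of Gibbs Exploration in Multiarmed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seldin et al. (2011) showed that a smoothed Gibbs distribution over importance weighted rewards has per-round regret $\tilde O((K/t)^{1/3})$ at every confidence level, and expected the exponent to improve to $1/2$. We ask how much confidence a faster rate costs. For $1/3<r<1/2$, the best decay that a temperature and exploration schedule can guarantee for the probability of missing the rate $t^{-r}$ is $t^{-(1-r/2)}$, up to an arbitrarily small change in the exponent. The rate $\tilde O(\sqrt{K/t})$ is attainable, and its optimal failure exponent is $3/4$. So no schedule improves on $1/3$ with logarithmic dependence on all confidence levels. If the KL-divergence is replaced by the $\alpha$-divergence, this threshold becomes $\min\{1/2,\,1/(1+2\alpha)\}$.

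## 1 Introduction

A per-round regret bound says how good the current policy is and how sure we can be of that. In supervised learning the second part is cheap, since confidence $1-\delta$ costs a term $\ln(1/\delta)$ and the learner need not know $\delta$. Under limited feedback this is less clear. Suppose that a few unlucky rounds make the best action look bad. It is then played rarely, its estimate becomes noisy, and the noise can keep it looking bad for a long time.

We study this effect for the strategy of Seldin et al. (2011), which mixes the uniform distribution with a Gibbs distribution over importance weighted rewards. Their PAC-Bayes-Bernstein inequality gives per-round regret $\tilde O((K/t)^{1/3})$ with $K$ actions. The bound is logarithmic in $1/\delta$, and the strategy does not use $\delta$. They attributed the exponent $1/3$ to a crude variance bound and outlined a route to $1/2$, which Seldin et al. (2012) supported by experiments. We ask the following question: *with what confidence can this strategy deliver a given rate, when its schedule is chosen as well as possible?*

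The answer is discontinuous. Rates slower than $t^{-1/3}$ can be made to fail with probability smaller than every power of $t$. Just beyond $t^{-1/3}$ the optimal failure exponent drops to $5/6$, and it then decreases linearly to $3/4$ at the rate $t^{-1/2}$.

The strategy is a form of EXP3 (Auer et al., 2002), whose behavior in stochastic environments was further studied by Seldin et al. (2013). In adversarial games, unbiased estimates can give the cumulative regret quadratic variance (Pogodin & Lattimore, 2019), and the usual remedy is to bias them (Auer et al., 2002; Neu, 2015). Cesa-Bianchi et al. (2017) proved negative results for Gibbs exploration with ordinary sample means. Other trade-offs between rates and tails are known for cumulative regret (Simchi-Levi et al., 2023) and for last iterates in zero-sum games (Fiegel et al., 2026).

Two recent lines of work are closest to ours. Liu et al. (2024) obtained per-round regret $\tilde O(\sqrt{K/t})$ in all rounds for elimination algorithms that take $\delta$ as input. Zhan et al. (2026) used a Lyapunov function of the estimated gap to bound, from above and below, the polynomial probability that $1/2$-Tsallis-INF misidentifies the best action. Their result concerns one form of schedule and a fixed bandit. Ours optimizes over schedules, allows forced exploration, and is uniform over bandits. We know of no earlier result that determines this trade-off or shows that the exponent $1/3$ is necessary.

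Two effects produce the exponent. First, the estimate of a neglected best action is a martingale of spread $\sqrt{t/\varepsilon_t}$, where $\varepsilon_t$ is the exploration probability. The action stays neglected until round $t$ with probability about $\sqrt{\varepsilon_t/t}$, so *less* exploration makes this failure rarer. Second, if $\varepsilon_t$ falls well below $t^{-(1-r)}$, a single weighted reward can carry a bad action past the best one. The optimum is where the two effects meet.

Section 2 states the results and Section 3 discusses them. The appendix contains the proofs.

## 2 Main Results

We first give matching upper and lower bounds for the Gibbs strategy. We then show how the threshold $1/3$ depends on the divergence that defines the strategy.

### 2.1 The Trade-off for the Gibbs Strategy

Let $\mathcal A$ be a set of $K\ge2$ actions. A bandit assigns to each action $a$ a reward distribution on $[0,1]$ with mean $R(a)$. Let $a^*$ be a best action and $\Delta(a)=R(a^*)-R(a)$. For a distribution $\rho$ over $\mathcal A$, write $R(\rho)$ and $\Delta(\rho)$ for the corresponding averages. In round $t$ the player draws $A_t\sim\pi_t$ and observes a reward $R_t$. Define
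$$R_t^a=\frac{R_t\,\mathbf 1\{A_t=a\}}{\pi_t(a)},\qquad S_t(a)=\sum_{s\le t}R_s^a,\qquad \hat R_t(a)=\frac{S_t(a)}t .$$

A *schedule* consists of deterministic numbers $\gamma_t\in(0,\infty)$ and $\varepsilon_t\in[0,1/K]$, with $\varepsilon_t$ non-increasing. The *Gibbs strategy* takes $\pi_1$ uniform and
$$\pi_{t+1}(a)=\tilde\rho_t(a)=(1-K\varepsilon_t)\rho_t(a)+\varepsilon_t,\qquad \rho_t(a)\propto e^{\gamma_t\hat R_t(a)}. \tag{1}$$

**Theorem 1.** *Let $1/3<r\le1/2$ and $\omega\in(0,1]$. Put $\ell_t=\ln(Kt/\omega)$ and*
$$\gamma_t=\frac{(t/K)^r}{\ell_t^2},\qquad \varepsilon_t=\frac1K\min\Big\{\frac12,\Big(\frac Kt\Big)^{1-r}\Big\}.$$
*Consider, for an arbitrary bandit, the bound*
$$\Delta(\tilde\rho_t)\le1500\,\ell_t^4\,(K/t)^r. \tag{2}$$

*(a) Let $\omega=1$. For every $\theta>0$ there is $C=C(r,\theta)$ such that, for every $t_0$, bound (2) holds simultaneously for all $t\ge t_0$ with probability at least $1-C(K/t_0)^{1-r/2-\theta}$.*

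*(b) If $\omega$ is below an absolute constant, then (2) holds simultaneously for all $t\ge1$ with probability at least $1-\omega$.*

For $r=1/2$, part (a) gives one schedule that, for every $\delta$, has per-round regret $\tilde O(\sqrt{K/t})$ with probability $1-\delta$ after $O(K\delta^{-4/3-\theta})$ rounds. Its expected per-round regret is $\tilde O(\sqrt{K/t})$ in every round. Part (b) shows that the delay disappears if one confidence level is fixed in advance.

The next theorem shows that part (a) cannot be improved. For a given schedule let
$$F_t(x)=\sup\ \mathbb P\big(\Delta(\tilde\rho_t)>x\big),$$
where the supremum is over bandits with $K$ actions.

**Theorem 2.** *Let $K\ge2$, $1/3<r\le1/2$ and $\theta>0$. For every schedule there are infinitely many $t$ with*
$$F_t(t^{-r})\ge t^{-(1-r/2)-\theta}.$$
*This remains true if the supremum is restricted to deterministic rewards.*

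In particular, replacing $\omega$ in Theorem 1(b) by a power of $1/t$ does not make the failure probability decay at an arbitrary polynomial rate.

**Corollary.** *Fix $K$, and let $\kappa(r)$ be the supremum over schedules of $\liminf_t\ln(1/F_t(t^{-r}))/\ln t$. Then*
$$\kappa(r)=\begin{cases}\infty,&0<r<1/3,\\ 1-r/2,&1/3<r<1/2.\end{cases}$$

The upper bound on $\kappa$ is Theorem 2. For the lower bounds, apply Theorem 1(a), or Theorem 3(a) below with $\alpha=1$, with a slightly larger $r$.

The delay $\delta^{-4/3}$ is also optimal. Suppose that a schedule guarantees regret $t^{-r}\,\mathrm{polylog}(t/\delta)$ with probability $1-\delta$ for all $\delta$ and all $t\ge C\delta^{-b}$, where $1/3<r\le 1/2$. Take $\delta=(C/t)^{1/b}$ and apply Theorem 2 with a slightly smaller $r$. This gives $b\ge2/(2-r)$.

### 2.2 Application to Other Divergences

The Gibbs distribution maximizes $\gamma_t\hat R_t(\rho)-KL(\rho\|\mu)$ for the uniform prior $\mu$. For $\alpha\in[0,1]$, replace $KL$ by the $\alpha$-divergence
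$$\frac{1-\sum_a\rho(a)^\alpha\mu(a)^{1-\alpha}}{\alpha(1-\alpha)},$$
defined by continuity at $0$ and $1$. The maximizer is
$$\rho_t(a)=\frac1K\,\phi\big(y_t+x_t(a)\big),\qquad x_t(a)=\gamma_t\Big(\max_b\hat R_t(b)-\hat R_t(a)\Big). \tag{3}$$
Here $y_t$ normalizes $\rho_t$, and $\phi(y)=(1+(1-\alpha)y)^{-1/(1-\alpha)}$, read as $e^{-y}$ for $\alpha=1$. These are the Tsallis entropy weights of Audibert & Bubeck (2009) and Zimmert & Seldin (2021). We smooth $\rho_t$ as in (1) and define $F_t$ as before.

**Theorem 3.** *Let $\alpha\in[0,1]$ and $0<r\le1/2$.*

*(a) Suppose $r<1/(1+2\alpha)$. Take $\gamma_t=(t/K)^r$ and $\varepsilon_t=\frac1{2K}\min\{1,(K/t)^r\}$. There are $C,m$, depending only on $\alpha$ and $r$, such that for every bandit and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta(\tilde\rho_t)\le C\,(K/t)^r\ln^m(Kt/\delta)\quad\text{for all }t.$$

*(b) Suppose $r>1/(1+2\alpha)$. For every schedule and every $\theta>0$, we have $F_t(t^{-r})\ge t^{-1-\theta}$ for infinitely many $t$.*

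Thus the exponent $1/3$ belongs to the KL-divergence. The guarantee that Seldin et al. aimed for holds, with the same estimates and the same form of smoothing, for every $\alpha<1/2$. It fails for every $\alpha>1/2$.

## 3 Discussion

We determined how much confidence Gibbs exploration gives up for a per-round rate faster than $t^{-1/3}$. The proof also shows where the route proposed by Seldin et al. (2011) breaks down. It relies on a cumulative variance of order $Kt$ for nearly optimal actions. By Lemma 6, with polynomial probability the best action has probability $O(s^{-r})$ in all rounds $s\le t$, however small the gap. The cumulative variance of the estimated gap is then at least of order $t^{1+r}$, so a sharper concentration inequality would not help.

The lower bounds concern schedules fixed in advance, and the hard bandit depends on $t$. They do not cover data-dependent schedules or biased estimates. We also leave open the boundary case $r=1/(1+2\alpha)$ for $1/2\le\alpha<1$, and the exact failure exponent in Theorem 3(b) for $\alpha<1$.

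## A Proofs

We write $\mathbb E_s$ for expectation given the first $s$ rounds. Since $e^x\le1+x+x^2$ for $x\le1$, we have the Bernstein-type bound
$$\mathbb E_se^{\lambda X}\le\exp\big(\lambda\mathbb E_sX+\lambda^2\mathbb E_sX^2\big)\quad\text{whenever }\lambda X\le1. \tag{4}$$

### A.1 Proof of Theorem 1

The proof has three steps. The best action regains probability of order $1/K$ (Lemma 2). It keeps that probability (Lemma 3). The bad actions then lose their mass (Lemma 4).

Let $n_s=s/K$ and $B_s=s/\gamma_s=Kn_s^{1-r}\ell_s^2$, so that $\rho_s(a)\propto e^{S_s(a)/B_s}$. Let $b_s=B_s/B_{s+1}$. We consider rounds with $s\ge4K$ and $\ell_s\ge6$, where
$$B_s\varepsilon_s=\ell_s^2,\qquad \frac K{B_s^2}\le\frac1{s\ell_s^4},\qquad \sum_{j\ge s}\frac K{B_j^2}\le\ell_s^{-3},\qquad \frac1{3s}\le1-b_s\le\frac1s, \tag{5}$$
and $\max\{\rho_s(a)/2,\varepsilon_s\}\le\tilde\rho_s(a)\le\rho_s(a)+\varepsilon_s$.

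Let $v$ be the second moment of the reward of $a^*$. For nonempty $U\subseteq\mathcal A$, let $\rho_s|U$ be $\rho_s$ conditioned on $U$, and define
$$D_s^U=\ln\frac{\sum_{a\in U}e^{S_{s+1}(a)/B_s}}{\sum_{a\in U}e^{S_s(a)/B_s}},\qquad \zeta_s=D_s^{\mathcal A}-D_s^{\{a^*\}},\qquad Y_s=-\ln\big(K\rho_s(a^*)\big).$$

**Lemma 1.** *(a) We have $0\le D_s^U\le\ell_s^{-2}$ and*
$$0\le\mathbb E_sD_s^U-\frac{R(\rho_s|U)}{B_s}\le\frac{2K}{B_s^2\rho_s(U)},\qquad \mathbb E_s(D_s^U)^2\le\frac8{B_s^2\rho_s(U)}.$$

*(b) We have $|\zeta_s|\le\ell_s^{-2}$ and*
$$\mathbb E_s\zeta_s\le-\frac{\Delta(\rho_s)}{B_s}+\frac{2K}{B_s^2},\qquad B_s^2\,\mathbb E_s\zeta_s^2\le8+\frac v{\tilde\rho_s(a^*)}.$$
*If $\rho_s(a^*)\le1/4$, then also $B_s^2\,\mathbb E_s\zeta_s^2\ge v/(4\tilde\rho_s(a^*))$.*

*(c) We have $Y_s+\zeta_s\ge-\ln K$, $\;Y_{s+1}\le b_s(Y_s+\zeta_s)$, and*
$$\ln\rho_{s+1}(U)\le b_s\big(\ln\rho_s(U)+D_s^U-D_s^{\mathcal A}\big)+(1-b_s)\ln K.$$

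*Proof.* Let $A=A_{s+1}$, $\xi=R_{s+1}/(B_s\tilde\rho_s(A))\le\ell_s^{-2}$, and $w=\mathbf 1\{A\in U\}\rho_s(A)/\rho_s(U)$. Then $D_s^U=\ln(1+w(e^\xi-1))$, so
$$w\xi\le D_s^U\le\min\{\xi,\ w\xi+w\xi^2\}.$$
We have $\mathbb E_s[w\xi]=R(\rho_s|U)/B_s$. Since $\tilde\rho_s\ge\rho_s/2$, we also have $\mathbb E_s[w\xi^2]\le2K/(B_s^2\rho_s(U))$ and $\mathbb E_s[w^2\xi^2]\le2/(B_s^2\rho_s(U))$. This gives (a).

The variable $D_s^{\{a^*\}}=\xi\mathbf 1\{A=a^*\}$ has mean $R(a^*)/B_s$ and second moment $v/(B_s^2\tilde\rho_s(a^*))$. With (a), this gives the upper bounds in (b). If $A=a^*$ and $\rho_s(a^*)\le1/4$, then $D_s^{\mathcal A}\le\xi/2$. Hence $\zeta_s\le-\xi/2$, which gives the lower bound.

For (c), let $\bar\rho(a)\propto e^{S_{s+1}(a)/B_s}$. Then $Y_s+\zeta_s=-\ln(K\bar\rho(a^*))$ and $\ln\bar\rho(U)=\ln\rho_s(U)+D_s^U-D_s^{\mathcal A}$. Moreover $\rho_{s+1}\propto\bar\rho^{\,b_s}$. It remains to use $\sum_a\bar\rho(a)^{b_s}\ge1$ and Hölder's inequality $\sum_{a\in U}\bar\rho(a)^{b_s}\le K^{1-b_s}\bar\rho(U)^{b_s}$, the latter also with $U=\mathcal A$. ∎

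We need two initial estimates. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{\lambda S_s(a)}\le e^{2\lambda sR(a^*)}$ for $0\le\lambda\le\varepsilon_s$. Also $Y_s^+\le\ln\big(\frac1K\sum_ae^{S_s(a)/B_s}\big)\le\max_aS_s(a)/B_s$. Markov's inequality with $\lambda=\varepsilon_s$ and Jensen's inequality with $\lambda=1/B_s$ give
$$\mathbb P(Y_s>1)\le K\exp\big(2n_s^rR(a^*)-\ell_s^2\big),\qquad \mathbb E[B_sY_s^+]\le2s. \tag{6}$$

**Lemma 2.** *Let $\omega=1$ and $0<\theta<1/10$. There are $c_0\ge4$ and $C$, depending only on $r$ and $\theta$, with the following property. Suppose $n=n_t\ge\max\{C,\ell_t^4\}$, and let $s_0=\lceil Kn^\theta\rceil$ and $\tau=\min\{s\ge s_0:Y_s\le c_0\}$. Then*
$$\mathbb P(\tau>\lceil t/2\rceil)\le Cn^{-(1-r/2)+6\theta}.$$

*Proof.* Note that $\ell_{s_0}\ge\theta\ell_t$. If $R(a^*)\le n^{-\theta}$, then (6) gives $\mathbb P(\tau>s_0)\le Ke^{4-\theta^2\ell_t^2}\le1/n$. So assume $R(a^*)>n^{-\theta}$, which implies $v\ge n^{-2\theta}$.

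Call $s$ a *floor round* if $\rho_s(a^*)\le\varepsilon_s$, and let $q_s=\mathbb P(\tau>s,\ s\text{ is a floor round})$. For $s_0\le s<\tau$ we have $\rho_s(a^*)\le1/4$ and $Y_s+\zeta_s\ge c_0-1$.

*Step 1: floor rounds are rare.* This is a version of the classical fact that a nonnegative martingale seldom accumulates a large quadratic variation (Burkholder, 1966).

Let $\sigma=\sqrt{t/\varepsilon_t}=Kn^{1-r/2}$, $X_s=B_sY_s$ and $f(x)=1-e^{-x/\sigma}$. Put $f_s=\mathbb E[f(X_s);\tau>s]$, and let $s_0\le s<t$. On $\{\tau>s\}$, Lemma 1(c) gives
$$f(X_{s+1})\mathbf 1\{\tau>s+1\}\le f(X_s+B_s\zeta_s).$$
We have $|B_s\zeta_s|\le1/\varepsilon_s\le\sigma$, and $1-e^{-x}\le x-x^2/3$ for $|x|\le1$. Therefore
$$\mathbb E_sf(X_s+B_s\zeta_s)-f(X_s)\le e^{-X_s/\sigma}\Big(\frac{2K}{B_s\sigma}-\frac{B_s^2\,\mathbb E_s\zeta_s^2}{3\sigma^2}\Big).$$
The positive term is at most $2Kf(X_s)/B_s^2$, because $X_s\ge B_s$ and $xe^{-x}\le1-e^{-x}$. In a floor round, $B_s^2\mathbb E_s\zeta_s^2\ge v/(8\varepsilon_s)$. Since $1/(\varepsilon_s\sigma^2)\ge s/t^2$, we obtain
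$$f_{s+1}\le\Big(1+\frac{2K}{B_s^2}\Big)f_s-\frac{vs}{72t^2}\,\mathbb P(\tau>s,\ s\text{ is a floor round},\ X_s\le\sigma).$$
By (5), $\sum_{s\ge s_0}2K/B_s^2\le1/2$. Hence $f_s\le2f_{s_0}$ and $\mathbb P(\tau>s,X_s>\sigma)\le4f_{s_0}$. By (6), $f_{s_0}\le2s_0/\sigma$. Summing the recursion gives
$$\sum_{s=s_0}^{t-1}s\,q_s\le\frac{146\,t^2f_{s_0}}v\le600\,t^2n^{-(1-r/2)+3\theta}. \tag{7}$$

*Step 2: the other rounds cannot persist.* Define
$$z_s=\frac{vs}{B_s^2\rho_s(a^*)},\qquad h(u)=\frac{e^{\theta u}}{1+e^{\theta u}},\qquad g_s=h(\ln z_s).$$
We show that $g_s$ contracts. For large $z_s$ this is due to the noise, and for small $z_s$ to the growth of $B_s$.

Fix $s_0\le s<\tau$, and write $z=z_s$, $u=\ln z$ and $m=(c_0-1)/3$. The ratio $s/B_s^2$ is non-increasing, so Lemma 1(c) and (5) give $\ln z_{s+1}\le u+\zeta_s-m/s$. By Lemma 1(b),
$$\mathbb E_s\zeta_s\le\frac1s,\qquad \mathbb E_s\zeta_s^2\le\frac{1+2z}s,\qquad\text{and, outside floor rounds,}\quad \mathbb E_s\zeta_s^2\ge\frac z{8s}.$$
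We have $h'=\theta h(1-h)$ and $h''=\theta h'(1-2h)$. In particular $|h''|\le h'$, so $h'$ stays within a factor $3$ of $h'(u)$ on $[u-1,u+1]$. For large $n$ we have $|\zeta_s|+m/s\le1$, and Taylor's theorem gives
$$\mathbb E_sg_{s+1}-g_s\le\frac{h'(u)}s\Big(1-\frac m3\Big)+\frac12\,\mathbb E_s\zeta_s^2\max_{[u-1,u+1]}h''. \tag{8}$$

Suppose first that $z\ge z_1$, where $z_1=z_1(\theta)$ is large. Then $h(u-1)\ge3/4$, so the maximum in (8) is at most $-\theta h'(u)/6$. Thus (8) is at most $1/s$. Outside floor rounds it is at most $h'(u)(1-\theta z/96)/s$. Since $h'(u)\ge\theta z^{-\theta}/4$, we can fix $z_1$ so that this is at most $-2/s$.

Suppose now that $z<z_1$. Then (8) is at most
$$\frac{h'(u)}s\Big(1-\frac m3+\frac32(1+2z_1)\Big),$$
and $h'(u)\ge\theta g_s/(1+z_1^\theta)$. Fix $c_0$ so large that this expression is at most $-2g_s/s$.

We have shown that $\mathbb E_sg_{s+1}\le(1-2/s)g_s$ outside floor rounds, and $\mathbb E_sg_{s+1}\le g_s+1/s$ in floor rounds. So on $\{\tau>s\}$,
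$$(s+1)^2\,\mathbb E_sg_{s+1}\le s^2g_s+4s\,\mathbf 1\{s\text{ is a floor round}\}.$$
With $T=\lceil t/2\rceil$, summation gives
$$T^2\,\mathbb E[g_T;\tau>T]\le s_0^2+4\sum_{s=s_0}^{t-1}sq_s.$$
On $\{\tau>T\}$ we have $z_T\ge vKT/B_T^2\ge n^{-3}$, where we used $\ell_t^4\le n$. Hence $g_T\ge n^{-3\theta}/2$ there, and (7) completes the proof. ∎

**Lemma 3.** *Let $c_0\ge1$ and $s_0\ge4K$, and let $\ell_{s_0}$ be large enough in terms of $c_0$. With probability at least $1-e^{-\ell_{s_0}^2/3}$, there are no rounds $s_0\le s<s'$ with $Y_s\le c_0$ and $Y_{s'}>c_0+2$.*

*Proof.* Take such a pair with $s'-s$ minimal, so that $c_0<Y_j\le c_0+2$ for $s<j<s'$. Since $Y_{j+1}\le\max\{0,Y_j+\zeta_j\}$, we have $Y_{s+1}\le c_0+1$ and
$$\sum_{j=s+1}^{s'-1}\zeta_j\mathbf 1\{Y_j\le c_0+2\}>1.$$
The $j$th summand has conditional mean at most $2K/B_j^2$ and conditional second moment at most $10e^{c_0+2}K/B_j^2$. Fix $s$, and apply (4) with $\lambda=\ell_s^2$, then (5) and the maximal inequality for nonnegative supermartingales. The sum ever exceeds $1$ with probability at most
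$$\exp(-\ell_s^2+12e^{c_0+2}\ell_s)\le s^{-2}e^{-\ell_s^2/3}.$$
Sum over $s\ge s_0$. ∎

**Lemma 4.** *Let $c_0\ge1$ and $t\ge8K$, let $T=\lceil t/2\rceil$, and let $\ell_t$ be large enough in terms of $c_0$. The probability that $Y_s\le c_0+2$ for all $T\le s\le t$ while (2) fails is at most $e^{-3\ell_t}$.*

*Proof.* Write $\ell=\ell_t$, $B=B_t$ and $n=n_t$. For $T\le s\le t$ we have $B/2\le B_s\le B$. Let $d_0=1400\,\ell^2B/t=1400\,\ell^4n^{-r}$. Fix $d\in[d_0,1)$ and put
$$U=\{a:\Delta(a)>d\},\qquad p=\frac{1400K\ell^2}{Bd}\ge\frac1n .$$
We show that $\rho_t(U)\le e^4p$ on the stated event for $Y$, except with probability $te^{-6\ell}$. We may assume that $U\neq\emptyset$ and $p<1$.

Consider $Q_s=\ln\rho_s(U)+Y_s/\ell$. Its first term drifts down when $\Delta(\rho_s)$ is small, and its second when $\Delta(\rho_s)$ is large. Call $s\in[T,t)$ *active* if $\rho_s(U)\ge p$ and $Y_s\le c_0+2$. In an active round, Lemma 1(c) and $\ln(K/p)\le\ln t\le\ell$ give
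$$Q_{s+1}-Q_s\le\chi+\frac{5\ell}t,\qquad \chi=D_s^U-D_s^{\mathcal A}+\frac{\zeta_s}\ell .$$
The set $U$ consists of the worst actions, so $\Delta(\rho_s|U)\ge\Delta(\rho_s)$. Therefore
$$\Delta(\rho_s|U)-\Delta(\rho_s)+\frac{\Delta(\rho_s)}\ell\ge\frac{\Delta(\rho_s|U)}\ell\ge\frac d\ell .$$
For large $\ell$ we have $\mathbb E_s(\zeta_s/\ell)^2\le K/B_s^2$ and $6\ell\chi\le1$. Lemma 1 now yields
$$\mathbb E_s\chi\le-\frac d{B\ell}+\frac{16K}{B^2p},\qquad \mathbb E_s\chi^2\le\frac{108K}{B^2p}.$$
Consequently,
$$\mathbb E_s\chi+6\ell\,\mathbb E_s\chi^2+\frac{5\ell}t\le\frac d{B\ell}\Big(-1+\frac{16+648+5}{1400}\Big)\le-\frac{700\ell}t .$$
Apply (4) with $\lambda=6\ell$, Markov's inequality and a union bound. Except with probability $te^{-6\ell}$,
$$\sum_{s\le j<t,\ j\text{ active}}\Big(Q_{j+1}-Q_j+\frac{700\ell}t\Big)<1\quad\text{for all }s\in[T,t]. \tag{9}$$

Assume (9), and assume $Y_s\le c_0+2$ on $[T,t]$, so that $|Y_s|/\ell\le1$. If all rounds are active, then $\ln\rho_t(U)\le3-300\ell\le\ln p$. Otherwise let $s-1$ be the last inactive round. Then $\rho_{s-1}(U)<p$, and Lemma 1(c) gives $\rho_s(U)\le ep$. By (9), $\rho_t(U)\le e^4p$.

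Apply this to the at most $2\ell$ values $d=2^jd_0<1$. Actions with gaps in $(d,2d]$ contribute at most $2d\,e^4p=2800e^4n^{r-1}$ to $\Delta(\rho_t)$. Smoothing contributes at most $K\varepsilon_t=n^{r-1}$. Since $n^{r-1}\le n^{-r}$, we get
$$\Delta(\tilde\rho_t)\le(1400\ell^4+5600e^4\ell+1)\,n^{-r},$$
which implies (2) for large $\ell$. The exceptional probability is at most $2\ell te^{-6\ell}\le e^{-3\ell}$. ∎

*Proof of Theorem 1.* (a) We may assume $\theta<1/10$. Replace $t_0$ by the first round $t\ge t_0$ in which the right side of (2) is below $1$. Then $\ell_{t_0}^4\le n_{t_0}$. By enlarging $C$ we may assume that $n_{t_0}$ is large.

Apply Lemma 2 at $t_0$, Lemma 3 with the same $c_0$ and $s_0$, and Lemma 4 at every $t\ge t_0$. The total failure probability is at most
$$Cn_{t_0}^{-(1-r/2)+6\theta}+e^{-\theta^2\ell_{t_0}^2/3}+\sum_{t\ge t_0}(Kt)^{-3}.$$
The last two terms are $O(1/n_{t_0})$. Rescaling $\theta$ gives the claim.

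(b) The bound is trivial for $t<8K$. Take $c_0=1$ and $s_0=4K$. For small $\omega$ all the $\ell_s$ are large. By (6) and Lemmas 3 and 4, the failure probability is at most
$$Ke^{4-\ell_{s_0}^2}+e^{-\ell_{s_0}^2/3}+\omega^3\sum_t(Kt)^{-3}\le\omega.\qquad ∎$$

### A.2 Proof of Theorem 2

In this subsection constants may depend on $K$ and on the schedule. Lemmas 5 and 6 hold for every $\alpha$ in (3).

An empirically best action has probability at least $1/K$ under both $\rho_t$ and $\tilde\rho_t$. Hence $1\le\phi(y_t)\le K$. Since $\phi(y)\ge e^{-y}$, it follows that $-\ln K\le y_t\le0$. Therefore
$$\rho_t(a)\ge\frac{\phi(x_t(a))}K,\qquad\text{and}\qquad \rho_t(a)\le\frac{\phi(x_t(a)/2)}K\quad\text{if }x_t(a)\ge2\ln K. \tag{10}$$

**Lemma 5.** *If $t$ is large and $F_t(t^{-r})<1/2$, then $\varepsilon_t\le t^{-r}$ and $\gamma_t\ge t^r/(15K)$.*

*Proof.* Use deterministic rewards $(d,0,\dots,0)$. For $d=1$ the regret is at least $\varepsilon_t$, which gives the first claim.

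Now take $d=\min\{1,1/\gamma_t\}$. By Markov's inequality, $\hat R_t(1)\le2d$ with probability at least $1/2$. In that case (10) gives $\tilde\rho_t(2)\ge e^{-2}/(2K)$, so the regret is at least $d/(15K)$. Hence $d\le15Kt^{-r}<1$, which gives the second claim. ∎

For $0<d\le1/2$, let $\nu_d$ be the bandit with deterministic rewards $(1,1-d,0,\dots,0)$, and let $Z_s=S_s(2)-S_s(1)$. We use three facts.

- The drift is $\mathbb E_sZ_{s+1}-Z_s=-d$.
- If $Z_s\ge0$, then $\tilde\rho_s(2)\ge1/K$. So $\Delta(\tilde\rho_s)\ge d/K$ and $Z_{s+1}\le Z_s+K$.
- If $Z_s\le0$, then $Z_{s+1}\ge Z_s-K$.

**Lemma 6.** *Let $1/(1+2\alpha)<r\le1/2$, and suppose $F_s(s^{-r})<1/2$ for all large $s$. Fix $p\in(1,2]$ and $\beta$ with $1-\alpha r<\beta<(1+r)/2$. There are $c>0$ and $s_1$ with the following property. For all large $t$ and all $0<d\le t^{\beta-1}$, there is an event $\mathcal E_t$ under $\nu_d$ on which $Z_s>0$ and $\tilde\rho_s(1)\le2s^{-r}$ for all $s_1\le s\le t$, and*
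$$\mathbb P(\mathcal E_t)\ge c\,t^{-p}.$$
*If $\varepsilon_t\ge1/t$, then also $\mathbb P(\mathcal E_t)\ge c\,\big(\sqrt{t/\varepsilon_t}\,\ln t\big)^{-p}$. Both lower bounds also hold for $F_t(t^{-r})$.*

*Proof.* Let $W_s=Z_s-s^\beta$ and $\eta=(1+r-2\beta)/2>0$. If $W_s>0$, then $x_s(1)\ge s^{\beta+r-1}/(15K)$ by Lemma 5. Since $\beta+r-1>(1-\alpha)r$, inequality (10) and Lemma 5 give $\tilde\rho_s(1)\le2s^{-r}$ for large $s$.

Take $s_1$ large, independently of $t$ and $d$. Let $\mathcal E_s$ be the event that action 2 is played in the first $s_1$ rounds and $W_j>0$ for $s_1\le j\le s$. These initial plays have probability at least $K^{-s_1}$, and they force $W_{s_1}\ge s_1/2-s_1^\beta\ge1$.

We claim that on $\mathcal E_s$, for $s_1\le s<t$,
$$\mathbb E_s(W_{s+1}^+)^p\ge(1-4s^{-1-\eta})\,W_s^p. \tag{11}$$
Write $w=W_s$, and note that $\mathbb E_sW_{s+1}\ge w-2s^{\beta-1}$. If $w\ge s^{\beta+\eta}$, then Jensen's inequality gives (11).

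Otherwise let $\psi(x)=((1+x)^+)^p-1-px$. This function is nonnegative, and $\psi(-x)\ge\frac{p-1}2\min\{x,x^2\}$ for $x\ge0$. With probability $\pi=\tilde\rho_s(1)$, the process $W$ drops by at least $1/\pi$. Therefore
$$\frac{\mathbb E_s(W_{s+1}^+)^p}{w^p}\ge1+\frac1w\Big(\frac{p-1}2\min\Big\{1,\frac1{\pi w}\Big\}-4s^{\beta-1}\Big).$$
Here $1/(\pi w)\ge s^{\beta-1+\eta}/2$ and $\beta<1$. So the right side is at least $1$ when $s_1$ is large, which proves (11).

Iterating (11) gives $\mathbb E[Z_t^p;\mathcal E_t]\ge c'$ for a constant $c'>0$. On $\mathcal E_t$ the process $Z$ is never negative up to round $t$, so $Z_t\le Kt$. This proves the first bound.

Now let $\varepsilon_t\ge1/t$ and $\sigma=\sqrt{t/\varepsilon_t}$. Up to round $t$, the increments of $Z$ are at most $1/\varepsilon_t\le\sigma$ and have conditional second moments at most $2/\varepsilon_t$. By (4), $\mathbb Ee^{Z_t/\sigma}\le e^2$. Hence
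$$c'\le(3\sigma\ln t)^p\,\mathbb P(\mathcal E_t)+(Kt)^2e^2t^{-3},$$
which proves the second bound.

Finally take $d=t^{\beta-1}$. On $\mathcal E_t$ the regret is at least $d/K>t^{-r}$, so $F_t(t^{-r})\ge\mathbb P(\mathcal E_t)$. ∎

**Lemma 7.** *Let $\alpha=1$ and $1/3<r\le1/2$, and suppose $F_t(t^{-r})\le t^{-3/4}$ for all large $t$. Then for every $\theta\in(0,1/10)$ there are infinitely many $t$ with $\varepsilon_t\ge t^{-(1-r)-\theta}$.*

*Proof.* Suppose that $\varepsilon_t<t^{-(1-r)-\theta}$ for all large $t$.

*Step 1: there are intervals on which $\varepsilon$ is nearly constant.* Under $\nu_{1/2}$, suppose that action 2 was played in each of the first $s$ rounds. It is then played again with probability at least $\max\{1/K,\,1-K(\varepsilon_s+e^{-\gamma_s/2})\}$. If $\sum_s\varepsilon_s$ were finite, Lemma 5 would imply that it is played forever with positive probability, contrary to the hypothesis.

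So $\sum_s\varepsilon_s=\infty$, and $a_k=2^{5k/4}\varepsilon_{2^k}$ is at least $1$ infinitely often. Infinitely many of these $k$ also satisfy $a_k\ge a_{k-1}/2$. Otherwise backward induction would give $a_{k_0}\ge2^{k-k_0}$ for a fixed $k_0$ and arbitrarily large $k$.

Let $t=2^{k-1}$ tend to infinity along such $k$, and put $J=1/\varepsilon_t$. Then
$$t^{1-r+\theta}\le J\le(2t)^{5/4},\qquad \frac1{5J}\le\varepsilon_s\le\frac1J\quad\text{for }t\le s\le2t.$$
Let $w=t^{1-r+\theta/3}$ and $d=t^{-r+2\theta/3}$, so that $w=o(td)$ and $td=o(J)$. We work under $\nu_d$.

By Lemma 5 and (10), if $t\le s\le2t$ and $|Z_s|\ge w$, then whichever of actions 1 and 2 is behind has probability in $[1/(5J),\,2/J]$. Since $d/K>t^{-r}$, the hypothesis gives $\mathbb P(Z_s\ge0)\le t^{-3/4}$ for these $s$. So the number $N$ of rounds $s\in[t,2t]$ with $Z_s\ge0$ satisfies
$$\mathbb EN\le2t^{1/4}. \tag{12}$$

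*Step 2: $Z$ leaves $(-w,w)$ without falling far.* We have $\mathbb EZ_t^2\le2tJ+(td)^2$. By the Cauchy–Schwarz inequality, $\mathbb EZ_t^+\le(2t^{1/4}J)^{1/2}+td=o(J)$. Since $\mathbb EZ_t=-td$, it follows that $\mathbb E|Z_t|=o(J)$.

Let $\tau$ be the first $s\ge t$ with $|Z_s|\ge w$, truncated at $3t/2$. Let $H=\sum_{s=t}^{2t}\mathbf 1\{Z_s\ge0\}R_{s+1}^1$, so that $\mathbb EH=\mathbb EN$. A step from below zero lowers $Z$ by at most $K$, and any other step lowers it by at most $H$. So if $\tau>t$, then $Z_t<w$ and $Z_\tau\ge-w-K-H$. Optional stopping gives
$$d\,\mathbb E(\tau-t)=\mathbb E(Z_t-Z_\tau)\le2w+K+2t^{1/4}=o(td).$$
By Markov's inequality, with probability tending to one we have $\tau<3t/2$ and $Z_\tau\ge-J/10$. In that case either $Z_\tau\ge w$ or $-J/10\le Z_\tau\le-w$.

*Step 3: action 2 jumps ahead and stays ahead.* Let $m=\lfloor\min\{J/(20K),t/4\}\rfloor$, and suppose $-J/10\le Z_\tau\le-w$. Until action 2 is played, $Z$ does not increase and falls by at most $K$ per round. Action 2 is played within $m$ rounds with probability at least $1-(1-\frac1{5J})^m\ge\frac m{10J}$. That play raises $Z$ by at least $J/4$, to a value of at least $J/10\ge w$.

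Once $Z\ge w$, action 1 is not played in the next $m$ rounds with probability at least $1-2m/J\ge1/2$. In that case $N\ge m$, as all the rounds involved lie in $[t,2t]$. For large $t$ we conclude that
$$\mathbb EN\ge\frac{m^2}{40J}\ge c\min\{J,\,t^2/J\}\ge c\,t^{1/2}$$
for a constant $c>0$. This contradicts (12). ∎

*Proof of Theorem 2.* We may assume $\theta<1/10$. Suppose that $F_t(t^{-r})<t^{-(1-r/2)-\theta}$ for all large $t$. Since $1-r/2\ge3/4$, Lemma 7 applies. For infinitely many $t$ it gives $\varepsilon_t\ge1/t$ and $\sqrt{t/\varepsilon_t}\le t^{1-r/2+\theta/2}$. For these $t$, Lemma 6 gives
$$F_t(t^{-r})\ge c\,\big(t^{1-r/2+\theta/2}\ln t\big)^{-p}.$$
For $p$ close to $1$ this is a contradiction. All the bandits used have deterministic rewards. ∎

### A.3 Proof of Theorem 3

For part (b), either $F_t(t^{-r})\ge1/2$ infinitely often, or Lemma 6 applies with $p<1+\theta$.

For part (a) we use an induction in which accurate estimates imply small variances, which keep the estimates accurate. Arguments of this kind are known from Agarwal et al. (2014). The case $\alpha=0$ is close to their method and to the inverse gap weighting of Abe & Long (1999).

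The assumptions give $3-1/r\le1$ and $3-1/r<2(1-\alpha)$. So we can fix $u\in[1,2)$ with
$$3-1/r\le u(1-\alpha)\le1.$$
In this subsection let $B_s=K\max\{1,s/K\}^{1-r}$, which equals $s/\gamma_s$ for $s\ge K$. Let $G_s(a)=\max_bS_s(b)-S_s(a)$ and $n_s=s/K$. For $s\ge K$, inequality (10) gives
$$\frac1{\tilde\rho_s(a)}\le2K\min\Big\{n_s^r,\frac1{\phi(G_s(a)/B_s)}\Big\}\le\frac{2B_s^2}s\Big(1+\frac{G_s(a)}{B_s}\Big)^u. \tag{13}$$
For the second step, bound the minimum by the geometric mean with weights $1-u(1-\alpha)$ and $u(1-\alpha)$. Then use $\phi(x)^{-(1-\alpha)}\le1+x$, $\;r(1-u(1-\alpha))\le1-2r$, and $Kn_s^{1-2r}=B_s^2/s$.

In the first $K$ rounds all probabilities are at least $1/(2K)$. Summing (13) therefore gives a constant $C_1=C_1(r,u)\ge1$ such that
$$g\ge B_t\ \text{ and }\ \max_{s<t}G_s(a)\le2g\quad\Longrightarrow\quad\sum_{s\le t}\frac1{\pi_s(a)}\le C_1g^uB_t^{2-u}. \tag{14}$$

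Define
$$L_t=\ln\frac{4Kt^2}\delta,\qquad \Lambda_t=(64C_1L_t)^{1/(2-u)},\qquad g_t(a)=\max\{t\Delta(a),\,\Lambda_tB_t\}.$$
These are non-decreasing in $t$. Let $M_t(a)=S_t(a)-tR(a)$, and let $\tau$ be the first $t$ at which $|M_t(a)|>g_t(a)/4$ for some $a$.

For $s<\tau$ and every $b$, we have $M_s(b)-s\Delta(b)\le\Lambda_sB_s/4$. Hence
$$G_s(a)\le s\Delta(a)+\frac{\Lambda_sB_s}4+\frac{g_s(a)}4\le2g_s(a).$$
By (14), on $\{\tau\ge t\}$ the cumulative variance of $M_t(a)$ is at most $g_t(a)^2/(64L_t)$.

The increments of $M(a)$ up to round $t$ are at most $1/\varepsilon_t\le2B_t$ in absolute value. So (4) applies to $\pm M(a)$ with $\lambda=8L_t/g_t(a)$, and yields
$$\mathbb P(\tau=t)\le2Ke^{-2L_t+L_t}=\frac\delta{2t^2}.$$
Thus $\tau=\infty$ with probability at least $1-\delta$.

Assume $\tau=\infty$ and $t\ge K$; the claim is trivial for $t<K$. If $\Delta(a)\ge\Lambda_t/\gamma_t$, then $G_t(a)\ge t\Delta(a)/2$, so $x_t(a)\ge\gamma_t\Delta(a)/2\ge2\ln K$. By (10) and $\phi(y)\le1/(1+y)$ for $y\ge0$, such an action has $\rho_t(a)\Delta(a)\le4/(K\gamma_t)$. The remaining actions contribute at most $\Lambda_t/\gamma_t$ in total, and smoothing contributes at most $K\varepsilon_t$. Therefore
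$$\Delta(\tilde\rho_t)\le(\Lambda_t+5)(K/t)^r,$$
which is the claim with $m=1/(2-u)$. ∎
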